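\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Adaptive Stochastic $k$-Center in General Metrics\\ under an Exact Probabilistic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the adaptive stochastic $k$-center problem, each point of a finite metric is present independently with a given probability, and $k$ centers are chosen once the present points are known. The task is to compute the smallest radius that suffices with probability at least $1-\rho$. Agrawal, Saberi and Ye gave an exact algorithm for tree metrics. We give a randomized $2$-approximation of this radius for \emph{every} metric, relaxing neither $k$ nor $\rho$. Its running time is polynomial in the input length, $1/\rho$ and $1/(1-\rho)$. The factor $2$ is optimal for every fixed $\rho\in(0,1)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also give a deterministic $4$-approximation whose running time is polynomial in the input length alone.
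\end{abstract}

\section{Introduction}
A planner who must guarantee a level of service cares about a quantile of the cost more than about its mean. The relevant quantity is the \emph{value-at-risk}, the least $r$ for which
\[
P(\text{cost}>r)\le\rho .
\]
There are two obstacles to computing it for a combinatorial problem. The cost of one scenario may be NP-hard to find, and the probability is a sum over exponentially many scenarios. Sampling removes the second obstacle only if $\rho$ may be changed slightly, and an arbitrarily small change in $\rho$ can change the value-at-risk by an unbounded factor.

We show that for $k$-center with independent clients and a fixed risk level, the second obstacle costs nothing in the approximation factor. The problem, introduced by Agrawal, Saberi and Ye \cite{ASY}, is as follows.

\paragraph{Adaptive stochastic $k$-center:}
The input is a metric $(V,d)$ on $n$ points, an integer $k\ge1$, probabilities $p_v$ and a risk level $0<\rho<1$. All numbers are rational. The random set $S$ contains each $v\in V$ independently with probability $p_v$. Let
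\[
\opt(S)=\min_{C\subseteq V,\ |C|\le k}\ \max_{v\in S}d(v,C),\qquad \opt(\emptyset)=0 .
\]
The goal is to compute $r^*=\min\{r\ge0: P(\opt(S)>r)\le\rho\}$. A \emph{$c$-approximation} is a number $\hat r$ with $r^*\le\hat r\le c\,r^*$. In particular, $\hat r$ satisfies the probabilistic constraint with the given $k$ and $\rho$.

\subsection{Summary of our results}
\begin{theorem}\label{two}
For every metric, a $2$-approximation of $r^*$ can be computed with probability at least $2/3$, in time polynomial in the input length, $1/\rho$ and $1/(1-\rho)$. For fixed $\rho\in(0,1)$ and $c<2$, no randomized polynomial-time algorithm computes a $c$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

This determines the approximability of the problem for constant $\rho$, the setting in which it is posed in \cite{ASY}. The exponent in the running time is very large, and we have not tried to reduce it. Our second algorithm needs no randomness and allows $\rho$ to be exponentially small.

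\begin{theorem}\label{four}
Given $(V,d)$, $p$, $k$ and $r\ge0$, one can find in deterministic polynomial time a partition of $V$, each part of which lies in a ball of radius $4r$, such that
\[
P(S\text{ meets more than $k$ parts})\le P(\opt(S)>r).
\]
Consequently, a $4$-approximation of $r^*$ can be computed deterministically in time polynomial in the input length.
\end{theorem}

We do not know whether the factor $2$ can be reached deterministically, or for exponentially small $\rho$.

\subsection{Related Work}
The closest work is \cite{ASY}, which gives a dynamic program for $r^*$ on tree metrics. It also states an extension to planar and bounded genus graphs that uses extra centers; for the adaptive problem the details are omitted. General metrics are not treated there. Our results approximate the radius instead of the number of centers, and make no assumption on the metric.

For deterministic $k$-center, the factor $2$ is attained by greedy algorithms \cite{Gon,HS} and is optimal \cite{HN}. Running such an algorithm on sampled scenarios gives a factor $2$ for our problem with slack in $\rho$. Slack of this kind appears in the work of Goel and Indyk \cite{GI} and of Swamy \cite{Swa}, who shows that it is unavoidable in his black-box model. Cormode and McGregor \cite{CM} and Huang and Li \cite{HL2} study uncertain $k$-center with centers fixed in advance and an expected cost objective. We know of no published constant-factor approximation of $r^*$ for general metrics and arbitrary $k$ that keeps both $k$ and $\rho$ exact.

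Several of our tools are borrowed. Huang and Li \cite{HL1} separate likely from unlikely points in order to estimate expectations and tail probabilities of random point sets. Karger's algorithm for network unreliability \cite{Kar} combines plain sampling with a short list of dominant failure events, whose union is estimated by the method of Karp, Luby and Madras \cite{KLM}. These methods return estimates with a small relative error. The new step here is to show that the factor $2$ in the radius always leaves enough room to absorb the error.

Theorem~\ref{four} uses the decomposition method of Carr and Vempala \cite{CV}, greedy clustering in the order of LP values as in Chakrabarty, Goyal and Krishnaswamy \cite{CGK}, and the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}. The multinomial form of the log-concavity that we need appears in Kova\v{c}evi\'c \cite{Kov}. Grandoni et al.\ \cite{GGL} compare a fixed assignment with the adaptive optimum for set cover, in expectation.

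\section{A $2$-approximation for general metrics}
Fix $r\ge0$, and let $G$ be the graph on $V$ that joins distinct points at distance at most $2r$. Write $\Gamma(X)$ for the closed neighborhood of $X$. Let $\gamma(X)$ be the least number of vertices of $V$ that dominate $X$, and let $\alpha(X)$ be the size of a largest independent subset of $X$. Put
\[
L=P(\gamma(S)>k),\qquad U=P(\alpha(S)>k).
\]
A ball of radius $r$ is a clique of $G$, so
\[
P(\opt(S)>2r)=L\le U\le P(\opt(S)>r).
\]
We design a test that, with probability at least $0.9$, \emph{accepts if $U\le\rho$ and rejects if $L>\rho$}. Run it on each of the at most $n^2$ values of $d$, taking the majority of $O(\log n)$ runs. With probability at least $2/3$, the value $r^*$ is accepted and every accepted $r$ satisfies $r^*\le2r$. Twice the smallest accepted value is then a $2$-approximation.

The idea of the test is the following. The tail probability of a greedy independent set lies between $L$ and $U$, so sampling decides the question unless this probability is very close to $\rho$. If it is close and still $L>\rho$, the greedy algorithm is almost never on the wrong side of $k$, and this forces $G$ to have a simple structure. We then replace the cost by a count $Z$ whose distribution we know exactly. The count can mislead us only on a short list of exceptional events. Each of these events, however improbable, creates a proportional gap above $L$, and conditional sampling is accurate enough to land inside that gap.

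\subsection{Notation and basic properties}
We may assume $0<p_v<1$. Indeed, let $D$ be the product of the denominators of $\rho$ and the $p_v$, so that $L,U,\rho$ are multiples of $1/D$. Move each $p_v\in\{0,1\}$ inward by $1/(4nD)$ and increase $\rho$ by $1/(2D)$. This preserves each of the conditions $U\le\rho$ and $L>\rho$, and at most halves $1-\rho$.

Give $v$ the \emph{weight} $w_v=-\ln(1-p_v)$, so that $S$ misses a set $X$ with probability $e^{-w(X)}$. The total weight is at most the input length. Choose a polynomially bounded integer
\[
N\ge100\max\{n,\ w(V),\ 1/\rho,\ 1/(1-\rho)\},\qquad\text{and put}\quad \delta=N^{-36},\quad \epsilon=N^{-51}.
\]
Call $v$ \emph{common} if $p_v\ge N^{-2}$ and \emph{rare} otherwise. The probability that some rare vertex is present is at most $0.01/N$. Let $V_0$ be the set of common vertices and $T=S\cap V_0$. A \emph{component} always means a connected component of $G[V_0]$.

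For $A\subseteq V$, let $\gamma_A(X)$ be the least number of vertices of $A$ that dominate $X\cap A$. Adding a vertex to $X$ increases it by $0$ or $1$. Put $g=\gamma_{V_0}$, which is the sum of $\gamma_K$ over the components $K$.

\paragraph{Arrivals and greedy sets.}
Let each $v$ arrive according to an independent Poisson process of rate $w_v$ on $(0,\infty)$, and realize $S$ as the set of vertices that arrive by time $1$. Let $\prec$ order $V$ by the fractional part of the first arrival time. The integer and fractional parts of an exponential variable are independent. Hence $\prec$ is independent of $S$, and on $S$ it is the order of first arrival.

The \emph{greedy algorithm} on a set $X$ starts from an independent subset of $X$. It scans the rest of $X$ in the order $\prec$ and picks each vertex not yet dominated. Let $h(X)$ be the largest size it reaches from a starting set of at most two vertices. Then $h$ is computable in polynomial time and $\gamma\le h\le\alpha$. For each component $K$,
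\begin{equation}\label{add}
h(T)\ge h(T\cap K)+\gamma_{V_0\setminus K}(T).
\end{equation}

\begin{lemma}\label{prod}
Let $\cE$ be a family of subsets of $V$, possibly depending on $\prec$. Let $f$ be an integer-valued set function that increases by $0$ or $1$ when a vertex is added, and let $j$ be an integer.
\begin{itemize}
\item[(a)] For disjoint $X,X'$ we have $P((S\setminus X')\cup X\in\cE)\le P(S\in\cE)/P(X\subseteq S,\ X'\cap S=\emptyset)$. In particular, the probability that $S$ can be put into $\cE$ by adding at most $i$ common vertices is at most $N^{3i}P(S\in\cE)$.
\item[(b)] If $S'$ is obtained from $S$ by resampling the vertices of a set $K$, then
\[
P(f(S)\le j<f(S'))\le\sum_{x\in K}P(f(S)\le j<f(S+x)).
\]
\item[(c)] $P(f(S)=j)\ge P(f(S)\le j)\,P(f(S)\ge j)/(n+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), condition on $X\subseteq S$ and $X'\cap S=\emptyset$. Summing over $X$ gives a factor of at most $(1+nN^2)^i\le N^{3i}$. For (b), pass from $S$ to $S'$ one vertex at a time. Every intermediate set has the law of $S$, and some step crosses the level $j$. For (c), do the same with $K=V$. If the first set has $f\le j$ and the last has $f\ge j$, one of the $n+1$ sets has $f=j$.
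\end{proof}

The next lemma is the source of all the gaps that we find.

\begin{lemma}\label{step}
Let $X\subseteq A\subseteq V$.
\begin{itemize}
\item[(a)] If $v\in A\cap\Gamma(X)$, then $\gamma_A(X+v)\le h(X)$.
\item[(b)] Suppose $\gamma_A(X)=j$, and some component $K\subseteq A$ meets $X$ but is not dominated by $X$. Then adding at most two vertices of $K$ to $X$ gives a set $X'$ with $\gamma_A(X')\le j<h(X')$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), start the greedy algorithm from a vertex of $X\cap\Gamma(v)$. Its output dominates $X+v$.

For (b), since $K$ is connected it has an edge $ux$ with $u\in\Gamma(X)$ and $x\notin\Gamma(X)$. On $X+u+x$, the greedy algorithm started from $x$ returns $x$ and a maximal independent subset of $X$. So $h(X+u+x)>j$. Let $X'$ be the first of $X,\ X+u,\ X+u+x$ with $h>j$. Either $X'=X$, or (a) applied to its predecessor gives $\gamma_A(X')\le j$.
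\end{proof}

\subsection{The algorithm}
From now on, a \emph{clique} is a component that is a complete graph. Any other component is \emph{thin} if it has a vertex $x$ with $P(T\cap\Gamma(x)=\emptyset)\ge\delta$, and \emph{thick} otherwise. Let $\Lambda$ be the union of the thin components and $H$ the union of the thick ones.

\paragraph{Step 1: plain sampling.}
Estimate $M=P(h(S)>k)$ within $\epsilon$, with failure probability at most $0.01$. Reject if the estimate exceeds $\rho+\epsilon$.

\paragraph{Step 2: sampling centers.}
Let $J$ be the maximal independent subset of $V_0\setminus\Lambda$ obtained by picking vertices greedily as they arrive, over the whole time axis. Draw $R=2N^{11}$ independent copies $J_1,\dots,J_R$. These are fixed from now on, while $S$ and $J$ refer to fresh arrivals.

Accept if the sizes $|J_i\cap H|$ are not all equal. Otherwise let $m$ be their value and $\kappa=k-m$. Call a rare vertex \emph{attached} if it has a neighbor in some $J_i\cap H$.

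If $B$ is a maximal independent subset of $H$, the \emph{private set} of $u\in B$ is $H\setminus\Gamma(B-u)$. The private sets of $B$ are pairwise disjoint, and each lies in one component. Let $s$ be the least weight of a private set of any $J_i\cap H$, and put $t=\lfloor s/(4\ln N)\rfloor$. Accept if $t<8$. If $H=\emptyset$, skip this check and read $e^{-s}$ as $0$.

A maximal independent subset of $H$ is \emph{regular} if it has size $m$, its private sets have weight at least $s$, and its rare neighbors are all attached.

\paragraph{Step 3: clusters.}
Each clique starts a \emph{cluster}, whose center is its vertex in $J_1$. Rare vertices adjacent to $J_1\cap H$ join no cluster. Every other rare vertex of $\Gamma(J_1)$ joins the cluster of one adjacent center. From the rare vertices outside $\Gamma(J_1)$, repeatedly remove one of largest probability together with its remaining neighbors, and make these a cluster centered at that vertex.

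The centers form an independent set, and no rare vertex is more probable than the center of its cluster. Define
\[
Z(S)=\begin{cases}m+\text{the number of clusters that $S$ meets}&\text{if }S\cap\Lambda=\emptyset,\\ \infty&\text{otherwise.}\end{cases}
\]
Using $J_1\cap H$ and the centers to dominate $S$, we get $\gamma(S)\le Z(S)$.

\paragraph{Step 4: exceptional events.}
Let $c$ be the number of cliques that $S$ meets. We define events of three kinds.
\begin{itemize}
\item If $\Lambda\ne\emptyset$, let $\Omega_\Lambda=\{c\le\kappa-1\}$. Otherwise let $\Omega_\Lambda=\emptyset$.

\item A \emph{conflict} $Y$ consists either of one attached vertex that lies in a cluster, or of two adjacent vertices in different clusters. Every conflict contains a rare vertex. Let $E_Y$ be the event that $Y\subseteq S$ and that, for each rare $y\in Y$, no common vertex of the cluster of $y$ is present. Let $c_Y$ count the cliques met by $S$ outside the clusters of $Y$. Put
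\[
j_Y=\kappa+1-|Y|,\qquad \Omega_Y=E_Y\cap\{c_Y\le j_Y\}.
\]

\item If $H\ne\emptyset$, cut $(0,1]$ into $t$ equal \emph{windows}. In window $\ell$, start from the empty set and pick vertices of $H$ greedily as they arrive. The window is \emph{good} if at least $m-1$ vertices are picked and the set $B_\ell$ of the first $m-1$ has the following property: $Q_\ell=H\setminus\Gamma(B_\ell)$ is nonempty, and $B_\ell+y$ is regular for every $y\in Q_\ell$. In this case $Q_\ell$ is a private set of a regular set, so $w(Q_\ell)\ge s$. Let $\Omega_\ell$ be the event that window $\ell$ is good and $S\cap Q_\ell=\emptyset$.
\end{itemize}
Let $\Omega$ be the union of all these events, and put
\[
b=\max\{e^{-s},\ P(\Omega_\Lambda),\ \max_YP(\Omega_Y)\},\qquad \mu=N^{-10}b .
\]

\paragraph{Step 5: the decision.}
Let $\Delta=P(\Omega,\ Z(S)>k,\ h(S)\le k)$. Compute an estimate $\hat\Delta$ within $\mu/4$ of $\Delta$, with failure probability at most $0.01$. Accept if and only if
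\[
q=P(Z(S)>k)-\hat\Delta-\mu/2\ \le\ \rho .
\]
Define the event $F=\{Z(S)>k\}\setminus(\Omega\cap\{h(S)\le k\})$. When the estimate is accurate,
\begin{equation}\label{q}
P(F)-3\mu/4\le q\le P(F)-\mu/4 .
\end{equation}

\paragraph{Running time complexity.}
Step 1 takes $O(\epsilon^{-2})$ samples. The probabilities of $\{Z(S)>k\}$, $\Omega_\Lambda$ and $\Omega_Y$ involve only sums of independent Bernoulli variables. The usual dynamic program computes them exactly and samples $S$ conditioned on $\Omega_\Lambda$ or $\Omega_Y$. Given $S$, the arrivals can be drawn separately for each vertex.

It remains to estimate $\Delta$ although $\mu$ may be exponentially small. If $b=0$ then $\Delta=0$. Otherwise list the exceptional events, of which there are at most $1+n^2+t\le N^2$. Split $\Delta$ according to the first event of the list that occurs, as in \cite{KLM}. Each part has an unbiased estimator equal to its indicator on a conditional sample, times a multiplier:
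\begin{itemize}
\item For $\Omega_\Lambda$ or $\Omega_Y$, condition on the event. The multiplier is its probability, which is at most $b$.
\item For $\Omega_\ell$, draw window $\ell$ first. Return $0$ if it is not good or has an arrival in $Q_\ell$. Otherwise draw the other windows with no arrivals in $Q_\ell$. The multiplier is $e^{-w(Q_\ell)(1-1/t)}\le e^{s/t}e^{-s}\le N^5b$.
\end{itemize}
The sum of the estimators lies in $[0,N^7b]$, so $O(N^{34})$ repetitions suffice by Hoeffding's inequality.

Weights are compared exactly through the rationals $e^{-w(X)}=\prod_{v\in X}(1-p_v)$. Arrival times are used only to determine orders and windows. Hence polynomially many bits reproduce each sample up to an exponentially small total variation distance, and each multiplier up to an exponentially small relative error.

\subsection{Analysis when $U\le\rho$}
Since $M\le U$, Step 1 rejects with probability at most $0.01$. Step 2 can only accept. It therefore suffices to show that $q\le U$ when Step 5 is reached.

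\begin{lemma}\label{window}
Suppose $H\ne\emptyset$. With probability at least $0.99$ over $J_1,\dots,J_R$, either Step 2 accepts or $P(\text{no window is good})\le\mu/4$.
\end{lemma}
\begin{proof}
Consider the $R+1$ independent copies $J_1\cap H,\dots,J_R\cap H,\ J\cap H$. Suppose the first $R$ have equal size and the last is irregular. Then the last is the only one of a different size, or has a private set strictly lighter than those of all other copies, or is the only one adjacent to some rare vertex. By symmetry this has probability at most $(n+2)/(R+1)$. By Markov's inequality we may assume, with probability at least $0.99$, that
\[
P(J\cap H\text{ is irregular})\le N^2/R=N^{-9}/2 .
\]

Continue the greedy process of window $\ell$ beyond the end of the window. Its final set is distributed as $J\cap H$. Call the run \emph{faulty} if it makes fewer than $m$ picks, or if its first $m-1$ picks together with some undominated $y\in H$ form an irregular set. In the first case the final set is irregular. In the second, given the first $m-1$ picks, $y$ is picked next with probability at least $w_y/w(V)\ge N^{-3}$, and the final set is then irregular. So the run is faulty with probability at most $N^{-6}/2$.

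Now condition on a sequence of picks that is not faulty. Its final set is regular. After $i$ picks, the undominated part of $H$ contains the private sets of the $m-i$ later picks, so it has weight at least $(m-i)s$. Given the sequence, the waiting times are independent exponential variables with these weights as rates. The time taken by the first $m-1$ picks is therefore stochastically at most the second largest of $m$ independent exponential variables of rate $s$ (and is $0$ if $m=1$). It exceeds $1/t$ with probability at most $\binom m2e^{-2s/t}\le N^{-6}/2$.

Thus each window is good with probability at least $1-N^{-6}$. The windows are independent, $e^{-s}>N^{-4t-4}$ and $t\ge8$. So no window is good with probability at most $N^{-6t}\le N^{-12}e^{-s}\le\mu/4$.
\end{proof}

\begin{lemma}\label{sound}
If $F$ occurs, and either $H=\emptyset$ or some window is good, then $\alpha(S)>k$.
\end{lemma}
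\begin{proof}
On $F\cap\Omega$ we have $h(S)>k$. So assume that $\Omega$ does not occur and $Z(S)>k$. If window $\ell$ is good, then $S$ meets $Q_\ell$ and hence contains a regular set $B$. If $H=\emptyset$, take $B=\emptyset$.

Add to $B$ one present vertex from each clique that $S$ meets. This gives an independent set of size $m+c$, which suffices if $c>\kappa$. If $S$ meets $\Lambda$, then $c\ge\kappa$ because $\Omega_\Lambda$ does not occur, and we add a present vertex of $\Lambda$.

Otherwise $c\le\kappa$ and $S$ meets at least $\kappa+1$ clusters. Add one present vertex from each of $\kappa+1-c$ further clusters. These clusters have no present common vertex. We now have $k+1$ vertices. An edge among them joins two clusters, or joins $B$ to a rare vertex, which is attached since $B$ is regular. In either case it gives a conflict $Y$ for which $E_Y$ occurs and $c_Y+|Y|\le\kappa+1$. This is $\Omega_Y$, which is excluded. So the $k+1$ vertices are independent.
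\end{proof}

The two lemmas give $P(F)\le U+\mu/4$, and \eqref{q} gives $q\le U\le\rho$. The test accepts with probability at least $0.9$.

\subsection{Analysis when $L>\rho$}
If $M>\rho+2\epsilon$, Step 1 rejects with probability at least $0.99$. \emph{Throughout this subsection we assume $\rho<L\le M\le\rho+2\epsilon$.} Then $P(\gamma(S)\le k<h(S))=M-L<2\epsilon$. The event that no rare vertex is present is independent of $(T,\prec)$, and on it $\gamma(S)\le g(T)\le h(T)=h(S)$. Hence
\begin{equation}\label{tight}
P(g(T)\le k<h(T))\le3\epsilon,\qquad P(g(T)\le k)\ge\frac{99}N,\qquad P(g(T)>k)\ge\frac{99}N .
\end{equation}
We first deduce that the thin part is empty with substantial probability and that the thick part has an almost constant cost.

\begin{lemma}\label{thin}
$P(g(T)\le k,\ T\cap\Lambda\ne\emptyset)\le N^{-4}$. Consequently $P(T\cap\Lambda=\emptyset)\ge1/N$.
\end{lemma}
\begin{proof}
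Let $K$ be thin, and let $x\in K$ satisfy $P(T\cap\Gamma(x)=\emptyset)\ge\delta$. If $x$ dominates $K$, every vertex of $K$ satisfies this inequality. As $K$ is not complete, we may therefore choose $x$ so that it does not dominate $K$.

For $y\in K\setminus\Gamma(x)$ put $T^y=(T\setminus\Gamma(x))+y$. If $T$ meets $K$, then $g(T^y)\le g(T)$ for some $y$. Indeed, take $y\in T$ if possible; otherwise $T^y\cap K=\{y\}$ for any $y$.

Fix $y$. The set $T^y$ meets $K$ and does not dominate $x$. By Lemma~\ref{prod}(a), Lemma~\ref{step}(b) and \eqref{tight},
\[
P(g(T^y)=k)\le\frac{N^2}{\delta}\,P\bigl(g(T)=k,\ T\cap K\neq\emptyset,\ K\not\subseteq\Gamma(T)\bigr)\le\frac{N^2}{\delta}\cdot N^6\cdot3\epsilon=3N^{-7}.
\]
Using $x$ as an extra center gives $g(T)\le g(T^y)+1$, so $P(g(T^y)\ge k)\ge99/N$. Lemma~\ref{prod}(c) now gives $P(g(T^y)\le k)\le N^{-5}$. Summing over the at most $n$ pairs $(K,y)$ proves the first claim. The second follows from \eqref{tight}.
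\end{proof}

\begin{lemma}\label{thick}
For each thick component $K$ there is an integer $m_K\ge2$ such that
\begin{itemize}
\item[(a)] $\gamma_K(T)=h(T\cap K)=m_K$ with probability at least $1-N^{-32}$;
\item[(b)] $\gamma_{V_0\setminus K}(T)=k+1-m_K$ with probability at least $N^{-3}$.
\end{itemize}
Moreover, let $\cG$ be the event that $J\cap H\subseteq S$ and $|J\cap K|=m_K$ for all thick $K$. Then $P(\cG)\ge1-N^{-28}$.
\end{lemma}
\begin{proof}
Obtain $T'$ from $T$ by resampling $K$. Suppose $x\in K$ and $g(T)\le k<g(T+x)$. Either $T$ misses $\Gamma(x)$, which has probability less than $\delta$, or $h(T)>k$ by Lemma~\ref{step}(a). So by Lemma~\ref{prod}(b) and \eqref{tight},
\[
\eta:=P(g(T)\le k<g(T'))\le n(\delta+3\epsilon)\le N\delta/50 .
\]
Let $m_K$ be an integer median of $\gamma_K(T)$. Put $j=k-m_K$ and $\xi=\gamma_{V_0\setminus K}(T)$. The variables $\xi,\gamma_K(T),\gamma_K(T')$ are independent. By the choice of $m_K$,
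\[
P(g(T)\le k,\ \xi>j)\le2\eta,\qquad P(g(T')>k,\ \xi\le j)\le2\eta .
\]
With \eqref{tight}, both $P(\xi\le j)$ and $P(\xi>j)$ are at least $1/N$. By Lemma~\ref{prod}(c), both $P(\xi=j)$ and $P(\xi=j+1)$ are at least $N^{-3}$. This proves (b).

If $\xi=j+1$ and $\gamma_K(T)<m_K\le\gamma_K(T')$, the event defining $\eta$ occurs. Hence $P(\gamma_K(T)<m_K)\le2N^3\eta$. Using $\xi=j$ instead gives $P(\gamma_K(T)>m_K)\le2N^3\eta$. Using $\xi=j$ with \eqref{add} and \eqref{tight} gives $P(\gamma_K(T)=m_K<h(T\cap K))\le3N^3\epsilon$. The three bounds sum to at most $N^4\delta=N^{-32}$, which proves (a). Two fixed nonadjacent vertices of $K$ are both present with probability at least $N^{-4}$, so (a) forces $m_K\ge2$.

Finally, $I=J\cap K\cap S$ is the greedy set of $T\cap K$ from the empty start. It has size $m_K$ on the event in (a). If $J\cap K$ has a further vertex $y$, the greedy algorithm on $(T\cap K)+y$ started from $y$ returns $I+y$. By (a) and Lemma~\ref{prod}(a), adding one vertex of $K$ to $T\cap K$ can make $h$ exceed $m_K$ with probability at most $N^{-29}$. A union bound over $K$ finishes the proof.
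\end{proof}

With probability at least $0.99$, the samples of Step 2 have the following two properties, which we assume from now on.
\begin{itemize}
\item[(S1)] $|J_i\cap K|=m_K$ for all $i$ and all thick $K$.
\item[(S2)] Every set $A$ of at most two rare vertices outside $\Gamma(J_1)$ satisfies $P(J\cap\Gamma(A)=\emptyset)\ge N^{-2}$.
\end{itemize}
Indeed, (S1) fails with probability at most $RN^{-28}$. A fixed $A$ that violates the inequality in (S2) lies outside $\Gamma(J_1)$ with probability less than $N^{-2}$, and there are at most $n^2$ such sets.

By (S1), $m=\sum_Km_K$. If $H\neq\emptyset$, take a sampled private set of weight $s$, and let $K^*$ be its component. When $T$ misses that set, the other $m_{K^*}-1$ vertices of the sample in $K^*$ dominate $T\cap K^*$. So
\begin{equation}\label{es}
e^{-s}\le P(\gamma_{K^*}(T)<m_{K^*})\le N^{-32}.
\end{equation}
Hence $t\ge8$, and Step 2 does not accept. We can now show that every exceptional event creates a gap. Let
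\[
\cB=\{X\subseteq V:\ \gamma(X)\le k,\ Z(X)>k,\ h(X)>k\},\qquad \beta=P(S\in\cB).
\]

\begin{lemma}\label{gap}
$\beta\ge\mu$.
\end{lemma}
\begin{proof}
We bound each term in the definition of $b$ by $N^{10}\beta$.

\medskip\noindent\emph{The term $e^{-s}$.}
Assume $H\neq\emptyset$, write $K=K^*$, and obtain $T'$ by resampling $K$. By \eqref{es}, $P(\gamma_K(T)<m_K\le\gamma_K(T'))\ge e^{-s}/2$. By Lemma~\ref{prod}(b), some $x\in K$ has
\[
P(\gamma_K(T)<m_K\le\gamma_K(T+x))\ge e^{-s}/(2n).
\]
On this event $\gamma_K(T)=m_K-1\ge1$, so $T$ meets $K$. Apply Lemma~\ref{step} to $T\cap K$, using (a) if $x\in\Gamma(T)$ and (b) otherwise. In both cases, adding at most two vertices of $K$ gives a set with $\gamma_K<m_K\le h$. By Lemma~\ref{prod}(a),
\[
P(\gamma_K(T)<m_K\le h(T\cap K))\ge e^{-s}/(2nN^6).
\]
Intersect this event with the event of Lemma~\ref{thick}(b) and with the absence of rare vertices. The three events are independent. On their intersection $\gamma(S)\le k$, and $h(S)>k$ by \eqref{add}. Also, either $Z(S)=\infty$ or, by (S1), $Z(S)=m+c\ge m_K+\gamma_{V_0\setminus K}(T)=k+1$. So $\beta\ge e^{-s}/(4nN^9)\ge N^{-10}e^{-s}$.

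\medskip\noindent\emph{The term $P(\Omega_\Lambda)$.}
Assume $\Lambda\ne\emptyset$. A thin component contains nonadjacent vertices $z,z'$ that share a neighbor. By Lemma~\ref{thin},
\[
P(T\cap\Lambda=\{z\})\ge N^{-3},\qquad P(T\cap\Lambda=\{z,z'\})\ge N^{-5}.
\]
If $T\cap\Lambda=\{z\}$ and $c\le\kappa-1$, then $g(T)\le m+c+1\le k$. So Lemma~\ref{thin} gives $P(c\le\kappa-1)\le1/N$. Lemma~\ref{prod}(c) then gives $P(c=\kappa-1)\ge P(\Omega_\Lambda)/N$.

Suppose that $c=\kappa-1$, that $T\cap\Lambda=\{z,z'\}$, that $\cG$ occurs, and that no rare vertex is present. These four events are independent. Then $\gamma(S)\le m+c+1=k$, while $h(S)\ge m+c+2$ and $Z(S)=\infty$. Hence
\begin{equation}\label{lam}
P(\Omega_\Lambda)\le N^7\beta .
\end{equation}

\medskip\noindent\emph{The terms $P(\Omega_Y)$.}
Fix a conflict $Y$. We first bound the probability of $\Omega_Y^{=}=E_Y\cap\{c_Y=j_Y\}$. Let $A$ be the set of centers of the clusters of $Y$. Let $W$ be the union of $H$ and the cliques outside these clusters. Let $\mathcal A$ be the intersection of the following four events:
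\[
\Omega_Y^{=},\qquad \{S\cap\Lambda=\emptyset\},\qquad \{S\setminus V_0\subseteq Y\},\qquad \cG\cap\{J\cap W\cap\Gamma(A)=\emptyset\}.
\]
They are independent, because the identity of the first vertex to arrive in a clique is independent of the time of that arrival. A common vertex of $A$ has no neighbor in $W$, and a rare vertex of $A$ lies outside $\Gamma(J_1)$. By (S2), the last event has probability at least $N^{-2}-N^{-28}$. Thus
\[
P(\mathcal A)\ge P(\Omega_Y^{=})/(2N^3).
\]

On $\mathcal A$ we have $Z(S)=m+j_Y+|Y|=k+1$. We also have $\gamma(S)\le k$, as follows. Use one vertex for each of the $j_Y$ cliques counted by $c_Y$. If $|Y|=1$, some $J_i\cap H$ dominates both $H$ and $Y$. If $|Y|=2$, use $J_1\cap H$ and one vertex of $Y$, the common one if there is one. By $E_Y$, that vertex dominates everything present in the two clusters of $Y$.

Now modify $S_0=S$ once for each $y\in Y$, in a fixed order, obtaining $S_1,\dots,S_{|Y|}$. If $y$ is the center of its cluster, do nothing. Otherwise add that center, and also delete $y$ if $y$ is rare. On $\mathcal A$, every $S_i$ has $Z(S_i)=k+1$. Run the greedy algorithm on the last set, starting from $A$. Within $W$ it picks exactly $J\cap W\cap S$, since that set avoids $\Gamma(A)$. So $h(S_{|Y|})\ge|Y|+m+j_Y=k+1$. By Lemma~\ref{step}(a), $\gamma(S_{i+1})\le h(S_i)$. Therefore the first $S_i$ with $h(S_i)>k$ belongs to $\cB$.

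Each $S_i$ equals $(S\setminus X')\cup X$ for fixed disjoint sets $X\subseteq A$ and $X'\subseteq Y$. It is independent of $S\cap X'$, so Lemma~\ref{prod}(a) gives
\[
P(Y\subseteq S,\ S_i\in\cB)\le\beta\prod_{y\in X'}\frac{p_y}{1-p_y}\prod_{a\in X}\frac1{p_a}\le N^4\beta .
\]
For the last inequality, a common $y$ has a common center and contributes at most $N^2$. A rare $y$ is no more probable than its center and contributes at most $2$. It follows that $P(\mathcal A)\le3N^4\beta$, and so $P(\Omega_Y^{=})\le6N^7\beta\le N^8\beta$.

It remains to pass from $\Omega_Y^{=}$ to $\Omega_Y$. If $\Lambda=\emptyset$, then $g(T)\le m+c_Y+|Y|$, so $P(c_Y\ge j_Y)\ge99/N$ by \eqref{tight}. As $c_Y$ is independent of $E_Y$, Lemma~\ref{prod}(c) gives $P(\Omega_Y)\le N^2P(\Omega_Y^{=})\le N^{10}\beta$. If $\Lambda\ne\emptyset$, note that $c\le c_Y+|Y|-1$ on $E_Y$, because $Y$ contains a rare vertex. Hence $\Omega_Y\subseteq\Omega_Y^{=}\cup\Omega_\Lambda$, and \eqref{lam} gives the same bound.
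\end{proof}

Since $\gamma\le Z$ and $\gamma\le h$, the event $F$ contains the disjoint events $\{\gamma(S)>k\}$ and $\{S\in\cB\}$. So $P(F)\ge L+\mu$, and \eqref{q} gives $q\ge L>\rho$. The test rejects with probability at least $0.9$.

\subsection{Optimality of the factor}
The standard reduction \cite{HN} applies. Given a graph, put distance $1$ on edges and $2$ on non-edges, and let every $p_v=1$. For any $\rho<1$, we have $r^*\le1$ if the graph has a dominating set of size at most $k$, and $r^*=2$ otherwise. A $c$-approximation with $c<2$ distinguishes the two cases. This completes the proof of Theorem~\ref{two}.

\section{A deterministic $4$-approximation for arbitrary $\rho$}
We prove Theorem~\ref{four}. The idea is to write the weight vector as an average of vectors supported on well separated centers, each coming from a partition. The average bounds $U$ from below, and log-concavity shows that one of the partitions is at least as good as the average.

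We may assume $k<n$. Suppose for now that the weights $w_v=-\ln(1-p_v)$ are finite and rational. For $a\in\mathbb R^n_{\ge0}$, let $\Phi(a)$ be the probability that more than $k$ of $n$ independent events occur, where event $i$ has probability $1-e^{-a_i}$. The function $\Phi$ is symmetric in its arguments.

\paragraph{Computing the partitions.}
Given an ordering $\sigma$ of $V$, scan the points in that order. A point within $4r$ of an earlier center joins the part of the first such center. Any other point becomes the center of a new part. Let $w^\sigma$ be the vector that places the total weight of each part on its center. Then $S$ meets more than $k$ parts with probability $\Phi(w^\sigma)$.

\begin{lemma}\label{mix}
In polynomial time one can find orderings $\sigma$ and coefficients $\lambda_\sigma>0$ with $\sum_\sigma\lambda_\sigma=1$ and $\sum_\sigma\lambda_\sigma w^\sigma=w$.
\end{lemma}
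\begin{proof}
Consider the inequalities $\pi\cdot(w^\sigma-w)\ge1$ in the unknown $\pi\in\mathbb R^V$, one for each $\sigma$. Given $\pi$, let $\sigma$ sort $V$ by increasing $\pi_v$. Weight moves only to earlier points, so $\pi\cdot w^\sigma\le\pi\cdot w$. The system is therefore infeasible and has a polynomial-time separation oracle. The ellipsoid method \cite{GLS} returns an infeasible subsystem of polynomial size. By Farkas' lemma, a convex combination of its vectors $w^\sigma-w$ is zero, and linear programming finds one.
\end{proof}

Let $a^\sigma$ be $w^\sigma$ sorted in nonincreasing order, and put $a=\sum_\sigma\lambda_\sigma a^\sigma$.

\begin{lemma}\label{sched}
$\Phi(a)\le U$.
\end{lemma}
\begin{proof}
For each $\sigma$ and $j$, create a time slot of length $\lambda_\sigma(a^\sigma_j-a^\sigma_{j+1})$, where $a^\sigma_{n+1}=0$. Discard slots of length zero. During this slot the $j$ heaviest centers of $\sigma$ are \emph{active}. Concatenate the slots in nondecreasing order of $j$, and let $\nu(\tau)$ be the number of active vertices at time $\tau$. Vertex $v$ is active for a total time $w_v$, and $\nu\ge i$ for a total time $a_i$.

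Let each active vertex arrive at rate $1$. The vertices that ever arrive are distributed as $S$. Keep an arriving vertex if it is more than $2r$ from all vertices kept so far, and let $X(\tau)$ count the kept vertices. Simultaneously active vertices are more than $4r$ apart, so each kept vertex rules out at most one of them. Hence $X$ jumps at rate at least $\nu(\tau)-X(\tau)$.

For comparison, run a rate-$1$ Poisson clock for each $i$ while $\nu\ge i$, and let $Y(\tau)$ count the clocks that have rung. Since $\nu$ is nondecreasing, $Y$ jumps at rate exactly $\nu(\tau)-Y(\tau)$. It ends above $k$ with probability $\Phi(a)$. Couple the processes by obtaining the jumps of $Y$ as a thinning of those of $X$ whenever $X=Y$. Then $X\ge Y$ throughout. The kept vertices are independent in $G$, so $X$ ends at no more than $\alpha(S)$.
\end{proof}

\begin{lemma}\label{lc}
$\Phi$ is log-concave.
\end{lemma}
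\begin{proof}
We use two published facts. The Minkowski sum of M-convex sets is M-convex \cite{Mur}. If $\mathcal M$ is an M-convex set of nonnegative integer vectors, then $\sum_{u\in\mathcal M}x^u/u!$ is log-concave on the positive orthant \cite[Theorems 2.30 and 3.10]{BH}.

For $\ell>k$, let $\mathcal M$ consist of the nonnegative integer vectors $(u_0,\dots,u_n)$ with sum $\ell$ in which more than $k$ of $u_1,\dots,u_n$ are positive. It is the sum of two M-convex sets: the bases of the uniform matroid of rank $k+1$ on $\{1,\dots,n\}$, and all nonnegative integer vectors with sum $\ell-k-1$. Throw $\ell$ balls into bins $0,\dots,n$ with probabilities $(1-\sum_ia_i/\ell,\ a_1/\ell,\dots,a_n/\ell)$. By the second fact, the probability that more than $k$ of the bins $1,\dots,n$ are occupied is log-concave in $a$, wherever these probabilities are positive. It tends to $\Phi(a)$ as $\ell\to\infty$. Continuity covers the boundary of the orthant.
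\end{proof}

\paragraph{Computing the solution.}
For the orderings of Lemma~\ref{mix}, Lemmas~\ref{sched} and~\ref{lc} give
\[
\min_\sigma\Phi(w^\sigma)\le\prod_\sigma\Phi(a^\sigma)^{\lambda_\sigma}\le\Phi(a)\le U .
\]
For general rational $p_v$, let $D$ be the product of their denominators. Apply Lemma~\ref{mix} to rational weights $w_v\ge0$ of polynomial length with $|1-e^{-w_v}-p_v|\le1/(4nD)$. This replacement changes the probability of any event by at most $1/(4D)$. For each resulting partition, compute exactly under the original $p_v$ the probability that $S$ meets more than $k$ parts, and return the best partition. Its probability is at most $U+1/(2D)$. Both it and $U$ are multiples of $1/D$, so it is at most $U\le P(\opt(S)>r)$.

Finally, accept $r$ if this probability is at most $\rho$. Then $r^*$ is accepted, and every accepted $r$ satisfies $r^*\le4r$. Four times the smallest accepted value of $d$ is a $4$-approximation. The risk level enters only in this last comparison, so the running time is polynomial in the input length. This proves Theorem~\ref{four}.

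\end{document}
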